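# Recovering the Vertices of the PESP Polytope One Arc at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lindner and Liebchen showed that the vertices of the polytope of the Periodic Event Scheduling Problem (PESP) are the integer vertices of its relaxation by flip inequalities. Their setting has integer bounds that differ by less than the period time on every arc. We give a short, self-contained proof of this theorem. It treats each arc separately, with one unit shift of event times and one flip inequality, and it needs neither spanning tree solutions, total unimodularity, nor linear independence arguments. A small modification proves the theorem for integer bounds that are arbitrarily far apart.

**2012 ACM Subject Classification** Mathematics of computing → Combinatorial optimization

**Keywords and phrases** Periodic Timetabling, Flip Inequalities, Polyhedral Combinatorics

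## 1 Introduction

Many railway and bus timetables repeat every hour. The usual model for optimizing them is the *Periodic Event Scheduling Problem* (PESP) of Serafini and Ukovich [11]. Its linear programming relaxation gives only a trivial lower bound, so exact methods depend on good inequalities for the convex hull $P_{\mathrm{IP}}$ of the feasible solutions.

Two classical families are Odijk's *cycle inequalities* [10] and Nachtigall's *change-cycle inequalities* [7]. Lindner and Liebchen [4] unified them as the *flip inequalities*, which define a relaxation $P_{\mathrm{flip}}$. Their main theorem [4, Theorem 15] identifies the vertices of $P_{\mathrm{IP}}$ with the integer vertices of $P_{\mathrm{flip}}$. It assumes integer bounds whose difference on each arc, the *span*, is less than the period time.

Later, Lindner and Masing [5] showed that flip inequalities, taken over the whole integer cycle space, describe the split closure. They quote the vertex theorem from [4]. Bortoletto, Lindner and Masing [1] studied vertices in the space of timetables, and Cornuéjols and Patil [2] proved that split closures commute with restriction to faces. We know of no published proof of the vertex theorem other than the original one.

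That proof has four stages:

1. The flip inequalities are derived from Nachtigall's inequalities by transforming the instance [4, Lemmas 8 and 9, Corollary 10].
2. Vertices of $P_{\mathrm{IP}}$ are shown to be spanning tree solutions [4, Theorem 6], see also [8]. This is a rank argument in a slice of the relaxation, which lies in $P_{\mathrm{IP}}$ by total unimodularity.
3. The slack of each co-tree arc is computed from two flip inequalities, with a case distinction [4, proof of Theorem 13].
4. Three families of tight constraints are assembled into a system of full rank.

We argue directly that a vertex $x$ of $P_{\mathrm{IP}}$ is not the midpoint of a proper segment in $P_{\mathrm{flip}}$. Such a segment is constant on every arc where $x$ attains a bound. For any other arc, a unit shift of event times shows that it forms a cycle with arcs of the first kind. One flip inequality on this cycle prevents the arc from decreasing, and at a midpoint a one-sided restriction is enough. The shift replaces stage 2, one congruence replaces stage 3, and stage 4 disappears. Stage 1 becomes a two-line estimate. No result from the literature is assumed, and rounding to the nearer bound removes the restriction on the spans.

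Several ingredients are borrowed. The inequality that we select on the cycle is the one given by the set $F_1$ in [4, proof of Theorem 13]. The validity estimate is the standard subadditivity argument for Gomory's mixed-integer cut [3], and the connection of flips to such cuts is due to [5]. Shifting event times along a cut is familiar from the modulo network simplex method [9], and shifts of single events are applied to vertices in [1]. The underlying alternative between a cycle and a cut is the undirected case of Minty's painting lemma [6].

Section 2 defines the polytopes. Section 3 contains the complete proof, followed by the extension to large spans and two examples. Section 4 concludes.

## 2 Polyhedral Setting

### 2.1 Instances and Cycles

We are given a finite directed graph $G=(V,A)$, whose nodes are called *events*, a positive integer *period time* $T$, and *bounds* $\ell,u\in\mathbb Z^A$ with $\ell\le u$. Unless stated otherwise, we assume as in [4] that

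$$u_a-\ell_a<T\qquad\text{for all }a\in A. \tag{1}$$

The further conventions of [4], that $G$ is weakly connected and $0\le\ell<T$, are not needed, and the objective function plays no role. We write $[s]_T$ for the representative of $s$ modulo $T$ in $[0,T)$.

Let $D$ be the incidence matrix of $G$, so that $(D^t\pi)_a=\pi_j-\pi_i$ for $a=(i,j)$. The vectors $\gamma\in\{-1,0,1\}^A$ with $D\gamma=0$ are the *oriented cycles*. Fix an *integral cycle basis* $B$, that is, a $\mathbb Z$-basis of $\mathbb Z^A\cap\ker D$ made of oriented cycles. Let $\Gamma$ be the matrix with these cycles as rows.

### 2.2 The Polytopes

In terms of *slacks* $y$ and *modulo parameters* $z$, the LP relaxation and the PESP polytope are

$$
\begin{aligned}
P_{\mathrm{LP}}&:=\{(y,z)\in\mathbb R^A\times\mathbb R^B\mid \Gamma(y+\ell)=Tz,\ 0\le y\le u-\ell\},\\
P_{\mathrm{IP}}&:=\operatorname{conv}\big(P_{\mathrm{LP}}\cap(\mathbb Z^A\times\mathbb Z^B)\big).
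\end{aligned}
$$

▶ **Definition 1** ([4]). *For an oriented cycle $\gamma$ and a set $F\subseteq A$, put $\bar y:=u-\ell-y$ and $\alpha:=\big[-\sum_{a\notin F}\gamma_a\ell_a-\sum_{a\in F}\gamma_au_a\big]_T$. The associated* flip inequality *is*

$$
(T-\alpha)\sum_{\substack{a\notin F\\ \gamma_a=1}}y_a
+\alpha\sum_{\substack{a\notin F\\ \gamma_a=-1}}y_a
+\alpha\sum_{\substack{a\in F\\ \gamma_a=1}}\bar y_a
+(T-\alpha)\sum_{\substack{a\in F\\ \gamma_a=-1}}\bar y_a
\ \ge\ \alpha(T-\alpha). \tag{2}
$$

*The points of $P_{\mathrm{LP}}$ that satisfy all flip inequalities form the* flip polytope $P_{\mathrm{flip}}$.

Since $y$ determines $z$, the map $(y,z)\mapsto x:=y+\ell$ is an affine bijection from $P_{\mathrm{LP}}$ onto the box $Q:=\{x\mid\ell\le x\le u\}$. We use it to regard all three polytopes as subsets of $Q$. As $B$ is an integral cycle basis, the integer points $(y,z)$ correspond to

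$$X:=\{x\in Q\cap\mathbb Z^A\mid \gamma^tx\equiv0 \bmod T\text{ for all oriented cycles }\gamma\}.$$

Thus $P_{\mathrm{IP}}=\operatorname{conv}X$, and an *integer vertex* is a vertex that belongs to $X$. As usual, a point $x$ of a polytope $P$ is a *vertex* if $x\pm d\in P$ holds only for $d=0$.

## 3 One Arc at a Time

### 3.1 Flip Inequalities at a Corner

Choosing $F$ amounts to choosing a corner $q$ of the box $Q$, with $q_a=u_a$ for $a\in F$ and $q_a=\ell_a$ otherwise. For $x\in Q$, inequality (2) then reads

$$\sum_{a\in A}\varphi_\alpha\big(\gamma_a(x_a-q_a)\big)\ \ge\ \alpha(T-\alpha), \tag{3}$$

where $\alpha=[-\gamma^tq]_T$ and $\varphi_\alpha(s):=\max\{(T-\alpha)s,\,-\alpha s\}$. Indeed, in the four sums of (2), the number $\gamma_a(x_a-q_a)$ equals $y_a$, $-y_a$, $-\bar y_a$ and $\bar y_a$, respectively, and $y,\bar y\ge0$.

▶ **Lemma 2.** $P_{\mathrm{IP}}\subseteq P_{\mathrm{flip}}$.

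**Proof.** By convexity, it suffices to check (3) for $x\in X$. A sum of maxima is at least the maximum of the sums, so the left side is at least $\varphi_\alpha(s)$ for $s:=\gamma^t(x-q)$. As $s\equiv\alpha \bmod T$, we have $s\ge\alpha$ or $-s\ge T-\alpha$. Either way, $\varphi_\alpha(s)\ge\alpha(T-\alpha)$. ◀

### 3.2 Vertices of the Flip Polytope

▶ **Theorem 3** (Lindner and Liebchen [4, Theorem 15]). *For integer bounds satisfying (1), a point is a vertex of $P_{\mathrm{IP}}$ if and only if it is an integer vertex of $P_{\mathrm{flip}}$.*

**Proof.** An integer vertex of $P_{\mathrm{flip}}$ lies in $P_{\mathrm{IP}}\subseteq P_{\mathrm{flip}}$, so it is a vertex of $P_{\mathrm{IP}}$.

Conversely, let $x$ be a vertex of $P_{\mathrm{IP}}$. Then $x\in X\subseteq P_{\mathrm{flip}}$. Suppose that $x\pm d\in P_{\mathrm{flip}}$. Call an arc *tight* if $x$ attains one of its bounds there. Since $x\pm d\in Q$, the vector $d$ vanishes on tight arcs. It remains to show $d_a=0$ for any other arc $a=(i,j)$.

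*Shift.* Let $U$ be the set of events reachable from $j$ along tight arcs, ignoring directions. The vector $c:=D^t\mathbf 1_U\in\{-1,0,1\}^A$ vanishes on tight arcs and is orthogonal to every oriented cycle. As $x,\ell,u$ are integral, $x\pm c\in X$. Hence $c=0$, and in particular $i\in U$. So a path of tight arcs closes $a$ to an oriented cycle $\gamma$ with $\gamma_a=1$.

*Flip.* Let $q$ be the corner that agrees with $x$ on tight arcs and with $\ell$ elsewhere. By $\gamma^tx\equiv0 \bmod T$ and (1),

$$\alpha=[\gamma^t(x-q)]_T=x_a-\ell_a .$$

Evaluate (3) at $x+d$ and $x-d$. Only the term of $a$ survives, and its argument $x_a\pm d_a-\ell_a$ is nonnegative. Therefore

$$(T-\alpha)(\alpha\pm d_a)\ \ge\ \alpha(T-\alpha).$$

Since $\alpha<T$, this gives $d_a=0$. ◀

Assumption (1) was used only to compute $\alpha$. Taking for $q$ a corner nearest to $x$ makes it unnecessary, as we check in the appendix.

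▶ **Theorem 4.** *The conclusion of Theorem 3 holds for all integer bounds $\ell\le u$, without assumption (1).*

### 3.3 Examples

▶ **Example 5** (One flip inequality per arc). Take a directed triangle with $T=10$ and bounds $[2,10]$ on all arcs. The point $x=(2,10,8)$ is the only element of $X$ on the edge $x_1=2$, $x_2=10$ of $Q$, so it is a vertex of $P_{\mathrm{IP}}$. The cycle and change-cycle inequalities amount to $10\le x_1+x_2+x_3\le30$. They admit both $(2,10,7)$ and $(2,10,9)$, whose midpoint is $x$.

For the third arc, the proof selects $\gamma=(1,1,1)$ and $q=(2,10,2)$. Then $\alpha=6$, and (3) becomes

$$4(x_1-2)+6(10-x_2)+4(x_3-2)\ge24.$$

On the edge this says $x_3\ge8$, which makes $x$ a vertex of $P_{\mathrm{flip}}$.

▶ **Example 6** (A large span). For a single loop with $T=10$ and bounds $[0,15]$, we have $X=\{0,10\}$. Consider the vertex $10$. The corner $q=0$ yields $\alpha=0$ and a trivial inequality. The nearer corner $q=15$, with $\gamma=-1$, yields $\alpha=5$ and $5(15-x)\ge25$, that is, $x\le10$.

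## 4 Conclusion

The vertex theorem of Lindner and Liebchen follows from two observations about a vertex of $P_{\mathrm{IP}}$. Every non-tight arc closes a cycle with tight arcs, because otherwise some events could be shifted in both directions. Once the tight arcs are fixed, a flip inequality on that cycle bounds the remaining arc by its current value. Both observations hold for integer bounds of any span, and they use only simple cycles and a single corner of the box for each vertex.

## A Appendix

**Proof of Theorem 4.** Lemma 2 and the proof of Theorem 3 up to the end of the shift step do not use (1). Keep $x$, $d$, $a$ and $\gamma$ from there, and let $q$ be a corner of $Q$ nearest to $x$ in every coordinate. It agrees with $x$ on tight arcs.

Put $r:=|x_a-q_a|$. If $r\ge T$, then $x\pm Te_a\in X$ for the unit vector $e_a$, which is impossible at a vertex. So $r<T$. Reversing $\gamma$ if necessary, assume that $\gamma_a=1$ if $q_a=\ell_a$ and $\gamma_a=-1$ if $q_a=u_a$. Then $\alpha=[\gamma^t(x-q)]_T=r$.

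At $x\pm d\in Q$, only the term of $a$ survives in (3), and its argument $\alpha\pm\gamma_ad_a$ is nonnegative. Hence $(T-\alpha)(\alpha\pm\gamma_ad_a)\ge\alpha(T-\alpha)$, and $d_a=0$. ◀
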